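# The Price of Skipping Gradient Corrections: Lower Bounds for Stochastic Proximal Point Methods under Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a similarity assumption, stochastic proximal point methods converge linearly without smoothness if they periodically evaluate all gradients at a common point. Point SAGA avoids these gradient passes, and Richtárik, Sadiev and Demidovich analyzed it only under a stronger assumption. We show that in high dimension the obstacle extends to randomized algorithms with bounded queries.

Take $n$ differentiable, $\mu$-strongly convex functions that differ only by linear terms, so that one pass and one proximal call give any accuracy. With no pass and $k\ge n$ exact proximal calls, whose stepsizes exceed an arbitrary positive floor, the worst-case mean squared error is $\Omega(n\sigma^2/(\mu^2k^2))$. Here $\sigma^2$ bounds the gradient variance at the solution. This rate is attainable with no similarity at all. We also quantify how smoothness weakens the bound.

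Finally, we determine what a pass is worth when oracle answers carry an arbitrarily small error and the similarity constant satisfies $0<\delta\le\mu/\sqrt n$. Each of a fixed number of passes multiplies the optimal error by $\Theta(n\delta^2/(\mu^2k^2))$. For small refresh frequencies $p$, the $1/p$ term in the complexity of L-SVRP can be improved by only a logarithmic factor.

## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad n\ge2,\tag{1}$$

when the components are accessed mainly through their proximity operators

$$\operatorname{prox}_{\gamma f_i}(y):=\arg\min_x\Big\{f_i(x)+\frac1{2\gamma}\|x-y\|^2\Big\}.$$

In federated learning, such a call models a client that solves a regularized local problem. Three assumptions define the problem class.

**Assumption 1.** Every $f_i$ is differentiable and $\mu$-strongly convex, with $\mu>0$.

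Thus (1) has a unique solution $x_\star$.

**Assumption 2 (Similarity).** For some $\delta\ge0$ and all $x\in\mathbb R^d$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)-\nabla f_i(x_\star)\|^2\le\delta^2\|x-x_\star\|^2 .$$

This is Assumption 5 of Richtárik et al. (2024). The case $\delta=0$ means that the components differ by affine functions. All our hard instances also satisfy the stronger condition

$$\frac1n\sum_{i=1}^n\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\delta^2\|x-y\|^2\qquad\forall x,y.\tag{2}$$

**Assumption 3 (Scale).** For some $\sigma>0$, we have $\sigma_\star^2:=\frac1n\sum_i\|\nabla f_i(x_\star)\|^2\le\sigma^2$ and $\|x_\star\|\le\sigma/\mu$.

We write $\mathcal F(\mu,\delta,\sigma)$ for the problems, in any dimension, that satisfy Assumptions 1–3. The class places no bound on smoothness. We ask how fast these problems can be solved when gradients are rarely or never evaluated at a common point.

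## 2 Two ways to correct SPPM

Richtárik et al. (2024) analyze variants of the stochastic proximal point method (SPPM) of the form

$$x_{t+1}=\operatorname{prox}_{\gamma f_{i_t}}(x_t+\gamma h_t),$$

where $i_t$ is random and the correction $h_t$ estimates $\nabla f_{i_t}(x_\star)$. Their implementable corrections come in two kinds.

The first kind is $h_t=\nabla f_{i_t}(w)-\nabla f(w)$. It requires a *gradient pass*, that is, the gradients of all components at the same point $w$. SPPM-GC takes $w=x_t$. L-SVRP (Khaled and Jin, 2023) refreshes $w$ with probability $p$, and under Assumptions 1 and 2 it needs

$$O\Big(\Big(\frac1p+\frac{\delta^2}{\mu^2}\Big)\log\frac1\varepsilon\Big)\tag{3}$$

iterations to reach mean squared error $\varepsilon$. If $\delta=0$, a single pass reveals $\nabla f_1(x_\star)$. One proximal call with a large stepsize then gives any accuracy, because

$$\|\operatorname{prox}_{\gamma f_1}(\gamma\nabla f_1(x_\star))-x_\star\|\le\frac{\|x_\star\|}{1+\gamma\mu}.\tag{4}$$

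The second kind uses the gradients that proximal calls supply for free. If $x=\operatorname{prox}_{\gamma f_i}(y)$, then $\nabla f_i(x)=(y-x)/\gamma$. Point SAGA (Defazio, 2016) stores these vectors and uses

$$h_t=\nabla f_{i_t}(w^{i_t})-\frac1n\sum_j\nabla f_j(w^j),$$

where $w^j$ is the latest output of component $j$.

Richtárik et al. (2024) remark that the form of this method prevents their analysis from going through under Assumption 2. They require instead, as do Sadiev et al. (2024), that for all $x^1,\dots,x^n$,

$$\frac1n\sum_j\Big\|\nabla f_j(x^j)-\frac1n\sum_i\nabla f_i(x^i)-\nabla f_j(x_\star)\Big\|^2\le\frac{\nu^2}n\sum_j\|x^j-x_\star\|^2.\tag{5}$$

Setting all but one of the points to $x_\star$ gives $\|\nabla f_j(x)-\nabla f_j(x_\star)\|\le\sqrt2\,\nu\|x-x_\star\|$. So (5) brings back smoothness at the solution.

One might hope that a better analysis, a stepsize schedule or a different method would remove (5). Existing lower bounds do not exclude this. Those proved under similarity (Arjevani and Shamir, 2015; Lin et al., 2023; Wang, 2026) permit gradient calls, so by (4) they cannot exceed $O(n)$ calls when $\delta=0$. The proximal lower bounds of Woodworth and Srebro (2016) use dissimilar components.

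## 3 Contributions

The first three results concern randomized algorithms with bounded queries in sufficiently high dimension. No span or memory restriction is imposed.

- **Without passes, similarity does not improve the rate.** For exact proximal calls with any positive stepsize floor, the worst-case error after $k\ge n$ calls is $\Omega(n\sigma^2/(\mu^2k^2))$, even if $\delta=0$ (Theorem 1). Point SAGA with decreasing stepsizes attains this rate without Assumption 2 (Theorem 3).

- **The role of smoothness.** Suppose that $\delta=0$, the components are $L$-smooth and the floor is $\underline\gamma$. If $\kappa:=(1+\underline\gamma L)/(1+\underline\gamma\mu)\ge16$, then without passes $\Omega(\sqrt\kappa\log(1/\varepsilon))$ calls are needed as $\varepsilon\to0$. This is tight for fixed $n$ (Theorems 1 and 3).

- **The value of a pass.** Allow arbitrary stepsizes and an arbitrarily small oracle error, and let $0<\delta\le\mu/\sqrt n$. We determine the optimal error for every fixed number of passes. We also show that for small $p$ the term $1/p$ in (3) is optimal up to a logarithmic factor (Theorems 2 and 3).

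- **A counterexample for Point SAGA.** With a fixed stepsize, Point SAGA has no smoothness-free error bound even when all components coincide and its table is initialized at a common point (Proposition 4).

To our knowledge, Theorem 1 is the first lower bound on proximal calls that grows without limit as $\varepsilon\to0$ for components with identical curvature.

## 4 Main results

### 4.1 Oracle model

A *proximal call* submits $(i,\gamma,y)$ with $\gamma>0$ and receives $\operatorname{prox}_{\gamma f_i}(y)$. A *pass* submits $x$ and receives $\nabla f_1(x),\dots,\nabla f_n(x)$. An *$\eta$-accurate oracle* is a deterministic map from queries to answers in which every returned vector is within distance $\eta$ of the exact one.

A *$(k,G)$-algorithm* is defined in every dimension, makes at most $k$ proximal calls and $G$ passes, and returns a point $\hat x$. Its queries and output are arbitrary measurable functions of a random seed and the earlier answers.

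**Assumption 4 (Bounded queries).** There is a constant $B$, independent of the dimension and the instance, such that $\|y\|\le B(1+\gamma)$ in every proximal call and $\|x\|\le B$ in every pass.

The constant may depend on $n$, on the budgets, and on all the parameters in the theorem at hand. It does not enter the bounds.

### 4.2 No gradient passes

**Theorem 1.** *Let $k\ge n\ge2$, $\underline\gamma>0$ and $L>\mu$, with*

$$\kappa:=\frac{1+\underline\gamma L}{1+\underline\gamma\mu}\ge16 .$$

*Consider a $(k,0)$-algorithm that satisfies Assumption 4 and uses only stepsizes $\gamma\ge\underline\gamma$. For every sufficiently large $d$, there is a problem in $\mathcal F(\mu,0,\sigma)$ with $L$-smooth components on which, with the exact oracle,*

$$\mathbb E\|\hat x-x_\star\|^2\ \ge\ 10^{-6}\,\frac{n\sigma^2}{\mu^2k^2}\,\exp\Big(-\frac{6k}{\sqrt\kappa}\Big).$$

Commentary:

1. **No smoothness.** For any floor, even one depending on $k$, choose $L$ with $\sqrt\kappa\ge9k$. The exponential is then at least $1/2$. Thus $\Omega(\sqrt n\,\sigma/(\mu\sqrt\varepsilon))$ calls are needed as $\varepsilon\to0$, on a class that (4) solves with $n$ gradients and one proximal call.

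2. **Known smoothness.** For fixed $L$ and $\underline\gamma$, accuracy $\varepsilon$ requires $k\ge(\frac16-o(1))\sqrt\kappa\log(1/\varepsilon)$. To remove the factor $\sqrt\kappa$ when $L/\mu$ is large, a method must use stepsizes of order $1/L$ or smaller, as gradient descent does.

### 4.3 Few gradient passes

**Theorem 2.** *Let $n\ge2$, $0<\delta\le\mu/\sqrt n$ and $\eta>0$, and let $T$ be a positive multiple of $2n$. Consider a $(k,G)$-algorithm that satisfies Assumption 4, with no restriction on its stepsizes. For every sufficiently large $d$, there are a problem in $\mathcal F(\mu,\delta,\sigma)$ satisfying (2) and an $\eta$-accurate oracle for it such that*

$$\mathbb E\|\hat x-x_\star\|^2\ \ge\ \frac{n\sigma^2}{784\,\mu^2T^2}\Big(\frac{n\delta^2}{144\,\mu^2T^2}\Big)^{G+\lfloor4k/T\rfloor}.$$

The following upper bounds combine known arguments. We include them to show that the lower bounds are sharp.

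**Theorem 3.** *(a) Let $K\ge1$ and $G\ge0$ be integers, and let $\delta>0$. There is a $((G+1)K,G)$-algorithm satisfying Assumption 4 such that, on $\mathcal F(\mu,\delta,\sigma)$ with the exact oracle,*

$$\mathbb E\|\hat x-x_\star\|^2\le\frac{5n\sigma^2}{\mu^2K^2}\Big(\frac{5n\delta^2}{\mu^2K^2}\Big)^G.$$

*An $\eta$-accurate oracle adds at most $C\eta$ to the square root of this bound, with $C$ independent of the instance. If $G=0$, Assumption 2 is not needed and all stepsizes are at least $2/(\mu K)$.*

*(b) Let $0<\varepsilon\le\sigma^2/\mu^2$. On problems in $\mathcal F(\mu,0,\sigma)$ with $L$-smooth components, squared error $\varepsilon$ is attainable with no pass and*

$$O\Big(n\sqrt\kappa\,\log\frac{nL\sigma^2}{\mu^3\varepsilon}\Big)$$

*exact proximal calls whose stepsizes are at least $\underline\gamma$.*

Commentary (for $0<\delta\le\mu/\sqrt n$ and sufficiently small $\eta$):

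1. **A fixed number of passes.** Let $k\ge\max\{n,G+1\}$. In Theorem 2, take the least admissible $T>4k$, so that $T\le6k$. In Theorem 3, take $K=\lfloor k/(G+1)\rfloor$. Up to factors depending only on $G$, the optimal error is
$$\frac{n\sigma^2}{\mu^2k^2}\Big(\frac{n\delta^2}{\mu^2k^2}\Big)^G.$$
The classes grow with $\delta$, so the order $k^{-2(G+1)}$ is optimal for every $\delta>0$. In particular, an initial pass does not restore linear convergence.

2. **Passes at frequency $p$.** Let $1/p$ be a multiple of $2n$, let $G\le pk$, and put $X:=\mu/(p\sqrt n\,\delta)\ge4$. With $T=1/p$, the lower bound is at least a constant times $(12X)^{-10pk}$. With $K=1/p$, the upper bound decays like $(5/X^2)^{pk}$. Hence, as $\varepsilon\to0$, the optimal number of proximal calls is
$$\Theta\Big(\frac{\log(1/\varepsilon)}{p\log X}\Big).$$
The term $1/p$ in (3) can therefore be improved by a factor of order $\log X$, and by no more.

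3. **Random refreshes.** The proof gives twice the bound of Theorem 2 with probability at least $1/2$. If only the expected number of passes is bounded, as in L-SVRP, halt the algorithm once it exceeds four times that bound. By Markov's inequality, the conclusion of item 2 is unchanged.

## 5 Overview of specific methods and of the constructions

### 5.1 Methods covered

Theorem 1 applies to every method without passes whose stepsizes are preset and whose query points are preset linear combinations of earlier answers, given the sampled indices. Assumption 4 follows by induction from

$$\|\operatorname{prox}_{\gamma f_i}(y)-x_\star\|\le\|y\|+\|x_\star\|+\gamma\|\nabla f_i(x_\star)\|.$$

Examples, all initialized at zero, are SPPM, Point SAGA with a table of gradients, Douglas–Rachford splitting and consensus ADMM. Theorem 2 also covers SPPM-GC and L-SVRP.

The Point SAGA of Richtárik et al. (2024, Algorithm 8) may start with $w^1=\dots=w^n=x_0$, which amounts to one pass. This does not rescue the method, even when $\delta=0$.

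**Proposition 4.** *Fix $n\ge2$, $k\ge2$ and $\gamma>0$. Let every $f_i:\mathbb R\to\mathbb R$ equal $\frac\mu2x^2+\frac M2\max\{x,0\}^2$. Run Point SAGA with stepsize $\gamma$ from $x_0=w^1=\dots=w^n=1$. Then $\mathbb E|x_k-x_\star|^2\to\infty$ as $M\to\infty$.*

### 5.2 The hard instances

**A chain made of linear terms.** Suppose first that all components share a constraint to a simplex whose $j$-th vertex involves only the first $j$ coordinates. One component, the *owner*, has a linear cost that favors odd vertices. The others favor even vertices, and their average favors the last vertex. A proximal call stops at the next vertex that is cheap for the queried component. It therefore uncovers one coordinate and says nothing about the rest of the linear term. We call this structure the *spine*.

**Hiding the effect of smoothing.** Assumption 1 forbids constraints. Replacing the constraint by a smooth penalty displaces each answer slightly in the direction of the entire linear term, and an exact oracle exposes this displacement. We cancel it by attaching a chain of auxiliary coordinates, a *tooth*, to every spine coordinate. The tooth moves the displacement to its far end, from which it advances by one coordinate per call. This is possible when the linear term grows geometrically along the tooth, with ratio $1+O(1/\sqrt\kappa+1/k)$. That growth produces the exponential in Theorem 1.

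**One level per pass.** For Theorem 2 we stack spines at geometrically decreasing scales. The linear term of each level is multiplied by the last coordinate of the preceding level. A pass reveals the current level but not the next one. Here the small oracle error hides the smoothing, so no teeth are needed.

## 6 Further discussion

Several questions remain open.

- In the smooth case, Theorems 1 and 3(b) differ by a factor of $n$.
- Theorem 2 is proved for every positive oracle error, but not for the exact oracle.
- When $\delta>\mu/\sqrt n$, we determine the optimal exponent of $k$ but not the dependence on $\delta$.
- The lower bounds use high dimension and bounded queries, and our oracles do not return function values.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.
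- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.
- A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM Journal on Optimization*, 28, 2018.
- L. Condat and P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
- D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25, 2017.
- A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.
- A. Khaled and C. Jin. Faster federated optimization under second-order similarity. *ICLR*, 2023.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.
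- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.
- D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. *NeurIPS*, 2023.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2nd edition, 2018.
- P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
- A. Sadiev, L. Condat and P. Richtárik. Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255, 2024.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
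- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Extended literature overview

Correcting a local subproblem with gradients taken at a common point goes back at least to DANE (Shamir et al., 2014). The accelerated similarity methods of Kovalev et al. (2022) and Lin et al. (2023) use the same mechanism. Wang (2026) treats $\delta=0$ explicitly and shows that, when gradient calls are allowed, order $n$ client contacts are necessary and sufficient. Woodworth and Srebro (2016) obtained the $\sqrt{n/\varepsilon}$ dependence for nonsmooth strongly convex sums without similarity.

Our proofs borrow several devices.

- Splitting a chain into odd and even parts appears in Arjevani and Shamir (2015) and Woodworth and Srebro (2016).
- Assigning separate blocks to different components appears in the latter paper and in Lan and Zhou (2018).
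- Flat zones and random rotations are used as in Woodworth and Srebro (2016) and Carmon et al. (2020).
- The geometric profile of a tooth is modeled on Nesterov's worst-case quadratic.

We have not found elsewhere the encoding of the chain in linear terms, the cancellation by teeth, or the coupling of levels.

The potential function in Appendix D comes from Defazio (2016), and our calculation follows Condat and Richtárik (2024). Decreasing stepsizes give $1/k^2$ rates for related splitting methods in Davis and Yin (2017) and Chambolle et al. (2018).

## B Proof of Theorem 1

In Appendices B and C we build a function on a coordinate space $\mathbb R^I$. We embed it in $\mathbb R^d$ by a matrix $U$ with orthonormal columns and apply the rotation lemma of Appendix E. Other notation is local to each appendix.

### B.1 The instance

Put

$$\lambda=\frac1{L-\mu},\qquad \chi=\max\Big\{\frac2{\sqrt\kappa},\frac1k\Big\},\qquad q=1-\chi,\qquad N=2\Big\lceil\frac{2k}n\Big\rceil,$$

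$$\psi=\frac1{n(1+\lambda\mu)},\qquad \beta=\frac{\sigma q^k}{\sqrt{2(N+1)}},\qquad \rho=\frac{\beta\psi}{4\mu(N+1)},\qquad \omega=\rho\beta\psi .$$

Since $16\le\kappa\le L/\mu$ and $k\ge n\ge2$,

$$\lambda\mu\le\frac1{15},\qquad \chi\le\frac12,\qquad \frac{15}{16n}\le\psi\le\frac1n,\qquad \frac{4k}n\le N<N+1\le\frac{7k}n.\tag{6}$$

A *block* has coordinates $(j,m)$ with $1\le j\le N+1$ and $0\le m\le k$. Those with $m=0$ form the spine, and $(j,1),\dots,(j,k)$ form tooth $j$. Define

$$\alpha_m=\beta\sqrt\chi\,q^{-m}\quad(m\ge0),\qquad c_m=\lambda\alpha_{m-1}/\chi\quad(m\ge1).$$

Let $b$ be the vector with $b_{j,0}=(-1)^{j+1}\beta$ and $b_{j,m}=\alpha_m$ for $m\ge1$. With $e_{j,m}$ the coordinate vectors, let

$$a_{j,1}=e_{j,1}-(-1)^{j+1}\sqrt\chi\,e_{j,0},\qquad a_{j,m}=e_{j,m}-e_{j,m-1}\quad(2\le m\le k).$$

From $\alpha_m-\alpha_{m-1}=\chi\alpha_m$ we obtain

$$\langle a_{j,m},b\rangle=\chi\alpha_m,\qquad c_1\sqrt\chi=\lambda\beta,\qquad c_m+\lambda\alpha_m=c_{m+1}.\tag{7}$$

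For $0\le j\le N$ let $p_j=\rho(e_{1,0}+\dots+e_{j,0})$, and let $p_\star=p_N+\frac\rho2e_{N+1,0}$. Because $N$ is even,

$$\langle p_j,b\rangle=\rho\beta\,\mathbf 1[j\text{ odd}],\qquad \langle p_\star,b\rangle=\rho\beta/2.\tag{8}$$

Define the affine functions

$$\ell_j(u)=\langle p_j,u\rangle-\omega\Big(\mathbf 1[j\text{ odd}]+\frac j{8N}\Big),\qquad \ell_\star(u)=\langle p_\star,u\rangle-\frac\omega4,$$

and the convex function

$$\varphi(u)=\max\{\ell_0(u),\dots,\ell_N(u),\ell_\star(u)\}+\sum_{j=1}^{N+1}\sum_{m=1}^kc_m\Big(\langle a_{j,m},u\rangle-\frac58\chi\alpha_m\Big)_+ .$$

The space $\mathbb R^I$ consists of $n$ blocks. Let $\Phi(u)=\sum_{r=1}^n\varphi(u^r)$, and let $b_i\in\mathbb R^I$ equal $b$ on block $i$ and zero elsewhere. Let $H$ be the convex conjugate of $u\mapsto\Phi(U^\top u)+\frac\lambda2\|u\|^2$ on $\mathbb R^d$. The components are

$$f_i(x)=\frac\mu2\|x\|^2+H(x)-\langle Ub_i,x\rangle .$$

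By Fact 2, they are $\mu$-strongly convex and $L$-smooth, and

$$u=\nabla H(x)\iff x-\lambda u\in U\,\partial\Phi(U^\top u).\tag{9}$$

They differ by linear functions, so (2) holds with $\delta=0$.

### B.2 The solution

**Lemma 1.** *We have $x_\star=U(\xi,\dots,\xi)$, where $\xi=(p_\star+\lambda b/n)/(1+\lambda\mu)$. Assumption 3 holds, and $\xi_{j,0}\ge15\rho/16$ for every odd $j\le N$.*

*Proof.* Let $\mu'=\mu/(1+\lambda\mu)$ and

$$\bar u=b/n-\mu\xi=\psi b-\mu'p_\star .$$

Then $\xi-\lambda\bar u=p_\star$. By (9), the gradient of $f$ vanishes at $U(\xi,\dots,\xi)$ provided that $p_\star\in\partial\varphi(\bar u)$.

By (6), $\mu\rho\le\beta/(16k)\le\beta\chi/16$. Hence

$$\langle a_{j,m},\bar u\rangle\le\psi\chi\alpha_m+\mu\rho\sqrt\chi\le\Big(\frac12+\frac1{16}\Big)\chi\alpha_m ,$$

so every hinge in $\varphi$ is inactive at $\bar u$. By (8),

$$\ell_j(\bar u)=-\mu'\langle p_j,p_\star\rangle-\frac{\omega j}{8N}\le0,\qquad \ell_\star(\bar u)\ge\frac\omega4-\mu\rho^2(N+1)=0 .$$

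Thus $\ell_\star$ attains the maximum, and $p_\star\in\partial\varphi(\bar u)$.

Next, $\nabla f_i(x_\star)=U(\frac1n\sum_rb_r-b_i)$. A variance is at most the corresponding second moment, so

$$\sigma_\star^2\le\|b\|^2\le(N+1)\beta^2\Big(1+\frac{\chi q^{-2k}}{1-q^2}\Big)\le2(N+1)\beta^2q^{-2k}=\sigma^2 .$$

Also,

$$\|x_\star\|\le\sqrt{n(N+1)}\,\rho+\lambda\|b\|\le\frac{\sigma}{4\mu}+\frac{\sigma}{15\mu}\le\frac\sigma\mu.$$

Finally, for odd $j\le N$ we have $\xi_{j,0}=(\rho+\lambda\beta/n)/(1+\lambda\mu)\ge15\rho/16$. ∎

### B.3 What one proximal call reveals

For $o\in\{0,1\}$ define

$$\varphi_o(v)=\varphi(v+ob)+o\lambda\langle b,v\rangle .$$

The bit $o$ records whether the queried component owns the block.

**Lemma 2.** *For a call $(i,\gamma,y)$, put*

$$\Gamma=\lambda+\frac\gamma{1+\gamma\mu},\qquad z=\frac y{(1+\gamma\mu)\Gamma},\qquad w=U^\top z.$$

*For each block $r$, let $v^r$ minimize $\varphi_{\mathbf 1[r=i]}(\cdot)+\frac\Gamma2\|\cdot-w^r\|^2$. Then*

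$$\operatorname{prox}_{\gamma f_i}(y)=\lambda z+(\Gamma-\lambda)U(w-v).$$

*If $\gamma\ge\underline\gamma$, then $\Gamma\ge\lambda\kappa$, and $z$ is a multiple of $y/(1+\gamma)$ with coefficient in $(0,1+1/\underline\gamma]$.*

*Proof.* Optimality of $v$ gives $\Gamma(w-v)-\lambda b_i\in\partial\Phi(v+b_i)$. Let $x$ be the claimed answer, and put $\tilde v=z-U(w-v)$ and $u=\tilde v+Ub_i$. Then $U^\top u=v+b_i$ and

$$x-\lambda u=U\big(\Gamma(w-v)-\lambda b_i\big).$$

By (9), $u=\nabla H(x)$, and so $\nabla f_i(x)=\mu x+\tilde v$. Since $(1+\gamma\mu)(\Gamma-\lambda)=\gamma$,

$$x+\gamma\nabla f_i(x)=(1+\gamma\mu)\Gamma z=y .$$

Fact 1 now identifies $x$ as the proximal point.

The ratio $\Gamma/\lambda=(1+\gamma L)/(1+\gamma\mu)$ increases with $\gamma$, which gives $\Gamma\ge\lambda\kappa$. The claim about $z$ follows from $(1+\gamma\mu)\Gamma\ge\gamma$. ∎

For integers $s\ge0$ and $0\le t\le k$, let

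$$A(s,t)=\{(j,m):\ j\le s\ \text{ or }\ m>k-t\}.$$

This set contains the first $s$ spine coordinates with their whole teeth, and the outermost $t$ coordinates of every other tooth. Set

$$\zeta_0=\min\Big\{\frac{\chi\alpha_0}{16},\ \frac{\omega}{8\rho N(N+1)}\Big\}.$$

**Lemma 3.** *Let $\Gamma\ge\lambda\kappa$, $1\le t\le k$ and $s\equiv o\pmod2$. Suppose that the entries of $w$ outside $A(s,t-1)$ are at most $\zeta_0$ in absolute value. Let $v$ minimize $\varphi_o(\cdot)+\frac\Gamma2\|\cdot-w\|^2$. Then $w-v$ is supported on $A(s,t)$, and it is determined by $o,\Gamma,s,t$ and the restriction of $w$ to $A(s,t)$.*

*Proof.* If $s>N$, then $A(s,t)$ contains every coordinate and there is nothing to prove. Let $s\le N$ and $m_0=k-t+1\ge1$.

*A minorant.* Obtain a convex function $\tilde\varphi\le\varphi_o$ by making two changes:

- in the maximum, keep only $\ell_0,\dots,\ell_s$;
- for $j>s$ and $m\le m_0$, replace the hinge $(\cdot)_+$ by the linear function $o\times(\cdot)$.

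By the last two identities in (7), the coefficient of $v_{j,m}$ in $\tilde\varphi$ is zero whenever $j>s$ and $m<m_0$. Thus $\tilde\varphi$ depends only on the coordinates in $A(s,t)$.

Let $v$ now denote the minimizer of $\tilde\varphi(\cdot)+\frac\Gamma2\|\cdot-w\|^2$. It has both asserted properties. If $\tilde\varphi(v)=\varphi_o(v)$, then it also minimizes the original objective, because $\tilde\varphi\le\varphi_o$. It remains to check this equality.

*The replaced hinges.* Fix $j>s$. The coordinate $(j,m_0)$ enters $\tilde\varphi$ through a linear term with coefficient $o(c_{m_0}+\lambda\alpha_{m_0})=oc_{m_0+1}$. If $m_0<k$, it also enters one retained hinge, whose slope in this coordinate lies in $[-c_{m_0+1},0]$. So $\tilde\varphi$ is $c_{m_0+1}$-Lipschitz in this coordinate, and

$$|v_{j,m_0}-w_{j,m_0}|\le\frac{c_{m_0+1}}\Gamma\le\frac{\alpha_{m_0}}{\chi\kappa}\le\frac{\chi\alpha_{m_0}}4 .$$

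For $m<m_0$ we have $v_{j,m}=w_{j,m}$, and for $m\le m_0$ we have $|w_{j,m}|\le\zeta_0$. Therefore, for $1\le m\le m_0$,

$$|\langle a_{j,m},v\rangle|\le2\zeta_0+\frac{\chi\alpha_m}4\le\frac38\chi\alpha_m .$$

The argument of the hinge is $\langle a_{j,m},v\rangle+(o-\frac58)\chi\alpha_m$. It is nonnegative if $o=1$ and negative if $o=0$. Each replacement is thus exact at $v$.

*The dropped affine pieces.* By (8),

$$\ell_j(ob)=(o\rho\beta-\omega)\mathbf 1[j\text{ odd}]-\frac{\omega j}{8N}.$$

Since $0<\omega\le\rho\beta/2$, the first term is largest when $j\equiv o\pmod 2$. Hence $\ell_s(ob)-\ell_j(ob)\ge\omega/(8N)$ for $s<j\le N$. For the last piece,

$$\ell_s(0)-\ell_\star(0)\ge\frac\omega8\quad(s\text{ even}),\qquad \ell_s(b)-\ell_\star(b)\ge\frac{\rho\beta}2-\frac{7\omega}8\ge\frac\omega8\quad(s\text{ odd}).$$

The difference between a dropped piece and $\ell_s$ involves only spine coordinates with $j>s$. On these, $|v_{j,0}|=|w_{j,0}|\le\zeta_0$. Moving from $ob$ to $v+ob$ therefore changes the difference by at most $\rho(N+1)\zeta_0\le\omega/(8N)$. No dropped piece exceeds $\ell_s$, and the equality follows. ∎

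### B.4 Completing the proof

Give each block a counter $s_r$, initially zero. On a call to component $i$, raise every $s_r$ to the least integer that is at least $s_r$ and has parity $\mathbf 1[r=i]$. After $t$ calls, let $A_t\subseteq I$ consist of $A(s_r,t)$ in each block $r$.

By Lemmas 2 and 3, hypothesis (H) of Lemma 7 holds with

$$\zeta=\min\Big\{\frac{\zeta_0}{1+1/\underline\gamma},\ \frac{3\rho}{16}\Big\}.$$

There are $nN/2\ge2k$ spine coordinates with odd $j\le N$. Each call adds at most one of them to $A_t$, because only the counter $s_i$ can move to an odd value. At least $k$ of them remain outside the final set.

By Lemmas 1 and 7, there is a $U$ such that, with probability at least $1/2$,

$$\|\hat x-x_\star\|^2\ge k\Big(\frac{15\rho}{16}-\zeta\Big)^2\ge\frac{k\rho^2}2 .$$

By (6),

$$\rho^2=\frac{\sigma^2q^{2k}\psi^2}{32\mu^2(N+1)^3}\ge\frac{n\sigma^2q^{2k}}{12500\,\mu^2k^3}.$$

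Since $1-\chi\ge4^{-\chi}$ for $0\le\chi\le1/2$, and $\chi\le2/\sqrt\kappa+1/k$, we also have $q^{2k}\ge\frac1{16}e^{-6k/\sqrt\kappa}$. The expected squared error is at least $k\rho^2/4$, and $4\cdot12500\cdot16<10^6$. ∎

## C Proof of Theorem 2

### C.1 The instance

Put

$$N=\frac Tn,\qquad J=G+\Big\lfloor\frac{4k}T\Big\rfloor,\qquad \theta=\frac{\sqrt n\,\delta}{12\mu T},\qquad \rho_\ell=\frac{\sigma\theta^\ell}{7\mu T}\quad(\ell\ge-1).$$

Then $N$ is even and $\theta\le1/48$. Let $\Delta\subset\mathbb R^N$ be the simplex with vertices

$$p_j=\frac{e_1+\dots+e_j}{\sqrt N}\quad(0\le j<N),\qquad p_N=p_{N-1}+e_N .$$

Define the cost vectors

$$a=\sqrt N\,(1,-1,\dots,-1,1,0),\qquad a^1=-na,\qquad a^0=\frac n{n-1}(a-e_N).$$

They satisfy

$$\frac{a^1+(n-1)a^0}n=-e_N,\qquad \|a^0\|,\|a^1\|\le T,\qquad \|a^1\|^2+(n-1)\|a^0\|^2\le2T^2.\tag{10}$$

We have $\langle a,p_j\rangle=\mathbf 1[j\text{ odd}]$ for $j<N$, and $\langle a,p_N\rangle=1$. So if $o\in\{0,1\}$, $j<N$ and $j\equiv o\pmod2$, then $p_j$ minimizes $\langle a^o,\cdot\rangle$ over $\Delta$. The truncation $x\mapsto x_{\le j}$, which zeroes all coordinates after the $j$-th, maps $p_{j'}$ to $p_{\min\{j,j'\}}$. Hence, for such $j$ and every $x\in\Delta$,

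$$x_{\le j}\in\Delta,\qquad\langle a^o,x-x_{\le j}\rangle\ge0.\tag{11}$$

A vector of $\mathbb R^I$ consists of pieces $x^{r,\ell}\in\mathbb R^N$, one for each block $1\le r\le n$ and level $0\le\ell\le J$. Let $\mathcal C=\prod_{r,\ell}\rho_\ell\Delta$. With the convention $x_N^{r,-1}=\rho_{-1}$, define

$$R_i(x)=4\mu\theta\sum_{r=1}^n\sum_{\ell=0}^Jx_N^{r,\ell-1}\big\langle a^{\mathbf 1[r=i]},x^{r,\ell}\big\rangle .$$

Writing $o=\mathbf 1[r=i]$ and $x^{r,J+1}=0$, we have

$$\nabla_{r,\ell}R_i(x)=4\mu\theta\big(x_N^{r,\ell-1}a^o+\langle a^o,x^{r,\ell+1}\rangle e_N\big).\tag{12}$$

The Hessian of $R_i$ is constant and block diagonal, and its $r$-th block has norm at most $8\mu\theta\|a^o\|$. By (10) and $\delta\le\mu/\sqrt n$,

$$\|\nabla^2R_i\|\le\mu,\qquad\frac1n\sum_i\|\nabla^2R_i\,x\|^2\le\delta^2\|x\|^2,\qquad\frac1n\sum_i\|\nabla R_i(0)\|^2\le\frac{32}{49}\sigma^2.\tag{13}$$

For a large $\Lambda$, chosen below, the components are

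$$f_i(x)=q_i(x)+\frac\Lambda2\operatorname{dist}^2(x,U\mathcal C),\qquad q_i(x)=\mu\|x\|^2+R_i(U^\top x).$$

By (13), $\mu I\preceq\nabla^2q_i\preceq3\mu I$, so Assumption 1 holds. The second bound in (13) gives (2).

Let $C$ bound $\|p\|$ and all $\|\nabla q_i(p)\|$ for $p\in U\mathcal C$. It can be chosen independently of $U$, $d$ and $\Lambda$.

### C.2 The solution

**Lemma 4.** *Let $P^{r,\ell}=\rho_\ell p_N$. If $\Lambda\ge16C/\rho_J$, then $\|x_\star-UP\|\le\rho_J/4$ and Assumption 3 holds.*

*Proof.* Let $\bar q=\frac1n\sum_iq_i$. By (10) and (12), the $(r,\ell)$ piece of $U^\top\nabla\bar q(UP)$ is $2\mu\rho_\ell p_N-\tau_\ell e_N$, with $\tau_\ell\ge4\mu\rho_\ell$. We have $\|p_N\|^2\le2$ and $\langle p_N,p_j\rangle\ge0$, so its inner product with each $p_j-p_N$ is nonnegative. Thus $\nu=-\nabla\bar q(UP)$ is normal to $U\mathcal C$ at $UP$.

Let $x'=UP+\nu/\Lambda$. By Fact 3, $\nabla f(x')=\nabla\bar q(x')-\nabla\bar q(UP)$, which has norm at most $3\mu C/\Lambda$. Strong convexity gives $\|x'-x_\star\|\le3C/\Lambda$. Hence $\|x_\star-UP\|\le4C/\Lambda\le\rho_J/4$.

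Since $\|P\|^2\le2n\rho_0^2/(1-\theta^2)$, we get $\|x_\star\|\le2\sqrt n\rho_0\le\sigma/\mu$. The vectors $\nabla f_i(x_\star)$ are the vectors $U\nabla R_i(U^\top x_\star)$ minus their mean. By (13),

$$\sigma_\star\le\frac67\sigma+\delta\|x_\star\|\le\frac67\sigma+2\mu\rho_0\le\sigma .\qquad∎$$

### C.3 The oracle

Let $[v]_\zeta$ denote $v$ with all entries of absolute value at most $\zeta$ set to zero. Let $\Pi$ be the projection onto $\mathcal C$.

- **Proximal call $(i,\gamma,y)$.** Put $\Gamma=\gamma+1/\Lambda$ and $w=(1+\gamma)\,[U^\top y/(1+\gamma)]_\zeta$. Compute
$$p(w)=\arg\min_{p\in\mathcal C}\Big\{\mu\|p\|^2+R_i(p)+\frac1{2\Gamma}\|p-w\|^2\Big\}\tag{14}$$
and return $Up(w)+(y-Up(w))/(1+\gamma\Lambda)$.

- **Pass at $x$.** Put $w=[U^\top x]_\zeta$. For each $i$, return $(2\mu+\Lambda)x+U\big(\nabla R_i(w)-\Lambda\Pi(w)\big)$.

Queries that violate Assumption 4 are answered exactly.

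**Lemma 5.** *The oracle is $\eta$-accurate if $\Lambda$ is large enough and $\zeta>0$ is then small enough. Both choices are independent of $U$ and $d$.*

*Proof.* Without thresholding, the answer to a pass is exact by Fact 3. Thresholding changes it by at most $(\mu+\Lambda)\sqrt{|I|}\,\zeta$. By Fact 1, thresholding changes the answer to a proximal call by at most

$$\frac{(1+\gamma)\sqrt{|I|}\,\zeta}{1+\Gamma\mu}\le\Big(1+\frac1\mu\Big)\sqrt{|I|}\,\zeta .$$

It remains to show that the unthresholded answer $\tilde x$ is within $O(1/\Lambda)$ of $\operatorname{prox}_{\gamma f_i}(y)$, uniformly in $\gamma$.

Let $p=Up(U^\top y)$ and $g=(y-p)/\Gamma$. Then $\tilde x=p+g/\Lambda$ and $y=\tilde x+\gamma g$. The point $p$ minimizes $q_i(\cdot)+\frac1{2\Gamma}\|\cdot-y\|^2$ over $U\mathcal C$. So $\nu=g-\nabla q_i(p)$ is normal to $U\mathcal C$ at $p$, and

$$\gamma\|\nu\|\le\|y-p\|+\gamma C\le(B+C)(1+\gamma).$$

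Let $x'=p+\nu/\Lambda$, so that $\|x'-\tilde x\|\le C/\Lambda$. By Fact 3, $\nabla f_i(x')=g+\nabla q_i(x')-\nabla q_i(p)$. Thus $x'=\operatorname{prox}_{\gamma f_i}(y')$ for the point $y'=x'+\gamma\nabla f_i(x')$, which satisfies

$$\|y'-y\|\le\frac{C+3\mu\gamma\|\nu\|}\Lambda .$$

By Fact 1 and the inequality $\mu(1+\gamma)/(1+\gamma\mu)\le1+\mu$,

$$\|\tilde x-\operatorname{prox}_{\gamma f_i}(y)\|\le\frac{2C+3(B+C)(1+\mu)}\Lambda .\qquad∎$$

Fix $\Lambda$ as in Lemmas 4 and 5, and then fix $\zeta\le\rho_J/4$ as in Lemma 5.

### C.4 Completing the proof

Within a block, give coordinate $j$ of level $\ell$ the rank $\ell N+j$. Each block has a counter $s_r$, initially zero, which is updated as follows.

- A proximal call to component $i$ raises $s_r$ to the least integer that is at least $s_r$ and has parity $\mathbf 1[r=i]$.
- A pass raises $s_r$ to $N(\lfloor s_r/N\rfloor+1)$.

After $t$ queries, let $A_t$ consist of the coordinates of rank at most $s_r$ in each block $r$.

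**Lemma 6.** *The oracle and the sets $A_t$ satisfy hypothesis (H) of Lemma 7.*

*Proof.* Under the premise of (H), the thresholded vector $w$ is supported on $A_{t-1}$. It can be computed from the query and the corresponding columns of $U$. It suffices to show that the vector multiplied by $U$ in the answer is supported on $A_t$.

*A pass.* Suppose that $s_r=\ell N+j$ with $0\le j<N$ before the query. Then $w_N^{r,\ell}=0$, and $w$ vanishes on the levels above $\ell$. By (12), $\nabla R_i(w)$ vanishes on those levels. So does $\Pi(w)$, since $0\in\Delta$.

*A proximal call.* Put $A=A_t$. Let $p$ minimize the objective in (14) over the points of $\mathcal C$ supported on $A$, and let $g$ be the gradient of that objective at $p$. For $x\in\mathcal C$, let $x_A$ be $x$ with the coordinates outside $A$ set to zero. Then $x_A\in\mathcal C$, and so $\langle g,x_A-p\rangle\ge0$. Since $p$ and $w$ vanish outside $A$,

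$$\langle g,x-x_A\rangle=\langle\nabla R_i(p),x-x_A\rangle .$$

Consider a block not contained in $A$, and write its updated counter as $\ell N+j$ with $0\le j<N$. As $N$ is even, $j$ has parity $o=\mathbf 1[r=i]$. By (12), $\nabla R_i(p)$ vanishes above level $\ell$. On level $\ell$ it equals $4\mu\theta\,p_N^{r,\ell-1}a^o$, where $p_N^{r,\ell-1}\ge0$. By (11), the block contributes a nonnegative amount.

Therefore $\langle g,x-p\rangle\ge0$ for all $x\in\mathcal C$. The objective is strongly convex, so $p=p(w)$. ∎

Let $m_r$ be the number of proximal calls to component $r$. Each of them raises $s_r$ by at most one. A call to another component raises $s_r$ only when it is odd, and only calls to $r$ make it odd. A pass raises it by at most $N$. Hence $s_r\le2m_r+NG$.

At least $n/2$ blocks have $m_r\le2k/n$. For these blocks,

$$s_r\le N\Big(G+\frac{4k}T\Big)<N(J+1),$$

so the last coordinate of level $J$ lies outside the final set. By Lemma 4, $x_\star$ has a component of at least $3\rho_J/4$ along the corresponding column of $U$.

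By Lemma 7, there is a $U$ such that, with probability at least $1/2$,

$$\|\hat x-x_\star\|^2\ge\frac n2\Big(\frac{\rho_J}2\Big)^2 .$$

The expected squared error is at least $n\rho_J^2/16$, which is the asserted bound. ∎

## D Upper bounds and the Point SAGA example

### D.1 Proof of Theorem 3(a)

Starting from a point $x_0$ and a table $g_0^1,\dots,g_0^n$, run Point SAGA with $\gamma_t=2/(\mu(t+1))$. At step $t$, draw $i$ uniformly and set

$$y=x_t+\gamma_t\Big(g_t^i-\frac1n\sum_jg_t^j\Big),\qquad x_{t+1}=\operatorname{prox}_{\gamma_tf_i}(y),\qquad g_{t+1}^i=\frac{y-x_{t+1}}{\gamma_t}.$$

The other entries of the table are unchanged. Let

$$S_t=\sum_j\|g_t^j-\nabla f_j(x_\star)\|^2,\qquad e=y-x_\star-\gamma_t\nabla f_i(x_\star).$$

Since $g_{t+1}^i=\nabla f_i(x_{t+1})$, strong convexity gives

$$\|e\|^2\ge(1+2\gamma_t\mu)\|x_{t+1}-x_\star\|^2+\gamma_t^2\|g_{t+1}^i-\nabla f_i(x_\star)\|^2.\tag{15}$$

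Write $\mathbb E_t$ for expectation over $i$. The bias–variance decomposition and the table update give

$$\mathbb E_t\|e\|^2\le\|x_t-x_\star\|^2+\frac{\gamma_t^2}nS_t,\qquad \mathbb E_tS_{t+1}=\Big(1-\frac1n\Big)S_t+\mathbb E_t\|g_{t+1}^i-\nabla f_i(x_\star)\|^2 .$$

Because $\gamma_{t+1}^{-2}\le\gamma_t^{-2}+2\mu\gamma_t^{-1}$, the quantity $\mathbb E[\gamma_t^{-2}\|x_t-x_\star\|^2+S_t]$ is nonincreasing. After $K-1$ steps,

$$\mathbb E\|x_{K-1}-x_\star\|^2\le\frac{\|x_0-x_\star\|^2+4S_0/\mu^2}{K^2}.\tag{16}$$

The algorithm has $G+1$ stages. The first runs these $K-1$ steps from $x_0=0$ and the zero table. By (16) and Assumption 3, its error is at most $5n\sigma^2/(\mu^2K^2)$.

Each later stage starts from the previous output $w$ and proceeds as follows.

1. Make a pass and set $g_0^j=\nabla f_j(w)-\nabla f(w)$. Assumption 2 gives $S_0\le n\delta^2\|w-x_\star\|^2$.
2. Take one SPPM-GC step $x_0=\operatorname{prox}_{\gamma f_i}(w+\gamma g_0^i)$, with $i$ uniform and $\gamma=\mu/\delta^2$. As in Theorem 6 of Richtárik et al. (2024), Fact 1 gives
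$$\mathbb E\|x_0-x_\star\|^2\le\frac{1+\gamma^2\delta^2}{(1+\gamma\mu)^2}\|w-x_\star\|^2\le\frac{\delta^2}{\mu^2}\|w-x_\star\|^2 .$$
3. Run $K-1$ steps of Point SAGA from this point and table.

By (16), such a stage multiplies the mean squared error by at most $5n\delta^2/(\mu^2K^2)$. This proves the bound.

Inequality (15) holds for every realization. Together with the bound on $S_0$ and Fact 1, it bounds all iterates and tables by induction, independently of the instance. Thus Assumption 4 holds.

Finally, fix the starting point and sampled indices of a stage. After its pass, the stage composes fixed affine maps and nonexpansive maps. Oracle errors of size $\eta$ therefore move its output by at most $C'\eta$, with $C'$ independent of the instance. The stage bound holds from every starting point, so Minkowski's inequality proves the claim for inexact oracles. ∎

### D.2 Proof of Theorem 3(b)

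By Fact 2, $\operatorname{prox}_{\underline\gamma f_i}$ is the gradient of $(\underline\gamma f_i+\frac12\|\cdot\|^2)^*$. This function has condition number at most $\kappa$, and its minimizer is $\underline\gamma\nabla f_i(0)$. Moreover, $\|\nabla f_i(0)\|\le(\sqrt n+L/\mu)\sigma$.

By Fact 4, the stated number of calls gives estimates $\hat g_i$ within $\mu\sqrt\varepsilon/4$ of every $\nabla f_i(0)$. Since $\delta=0$, the vector $h=\hat g_1-\frac1n\sum_j\hat g_j$ is within $\mu\sqrt\varepsilon/2$ of $\nabla f_1(x_\star)$. By Fact 1,

$$\|\operatorname{prox}_{\gamma f_1}(\gamma h)-x_\star\|\le\frac{\|x_\star\|}{1+\gamma\mu}+\frac{\sqrt\varepsilon}2 .$$

This is at most $\sqrt\varepsilon$ for a sufficiently large $\gamma\ge\underline\gamma$. ∎

### D.3 Proof of Proposition 4

Here $x_\star=0$. Let $M>2/\gamma$, and consider the event that the first $k$ sampled indices all equal $1$. It has probability $n^{-k}$.

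The first correction is zero, so $x_1>0$ and $x_1+\gamma f'(x_1)=1$. For $1\le t<k$, the point submitted to the proximity operator is

$$y_t=x_t+\frac{n-1}n\gamma f'(x_t)-\frac{n-1}n\gamma(\mu+M).$$

The first two terms sum to at most $1$ if $t=1$ or $x_t\le0$. By induction, $y_t\le1-\gamma M/2<0$ and $x_{t+1}=y_t/(1+\gamma\mu)$. Hence

$$\mathbb E\,x_k^2\ge n^{-k}\Big(\frac{\gamma M/2-1}{1+\gamma\mu}\Big)^2\longrightarrow\infty .\qquad∎$$

## E Auxiliary lemma

The *normalized point* of a query is $y/(1+\gamma)$ for a proximal call and $x$ for a pass.

We may assume that an algorithm obeys its restrictions whatever answers it receives, by halting it whenever it would not. We may also project its output onto the ball of radius $\sigma/\mu$, which does not increase the error. After enlarging $B$, all normalized points and the output have norm at most $B$.

**Lemma 7 (Random rotation).** *Let $|I|=D$ and $\zeta>0$. For every $U\in\mathbb R^{d\times I}$ with orthonormal columns $U_\iota$, let an oracle be given. Suppose that the types and indices of the queries determine nested sets $\varnothing=A_0\subseteq A_1\subseteq\dots\subseteq I$, where $A_t$ depends only on the first $t$ queries, and that the following holds.*

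*(H) Whenever the normalized point $\hat y$ of query $t$ satisfies $|\langle U_\iota,\hat y\rangle|\le\zeta$ for all $\iota\notin A_{t-1}$, the answer equals a fixed measurable function of the first $t$ queries and $(U_\iota)_{\iota\in A_t}$.*

*Suppose the algorithm makes at most $m$ queries and $d\ge D+2(m+1)DB^2/\zeta^2$. Then there is a $U$ such that, with probability at least $1/2$, $|\langle U_\iota,\hat x\rangle|\le\zeta$ for every $\iota$ outside the final set $A_t$.*

*Proof.* Draw $U$ uniformly and independently of the seed. Run a simulation in which every answer is given by the function in (H), whether or not its premise holds.

In the simulation, query $t$ and the set $A_t$ are determined by the seed and the columns revealed in earlier steps. By induction, conditionally on this information, the columns outside $A_{t-1}$ form a uniformly random orthonormal family in the orthogonal complement of the revealed ones. Each is uniform on the unit sphere of a space of dimension at least $d-D$. Markov's inequality gives the conditional bound

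$$\mathbb P\big(|\langle U_\iota,\hat y\rangle|>\zeta\big)\le\frac{B^2}{\zeta^2(d-D)} .$$

The same bound applies to the output and the columns outside the final set.

By a union bound over at most $m+1$ vectors and $D$ columns, none of these events occurs with probability at least $1/2$. In that case, (H) and induction show that the simulation coincides with the real run. Fubini's theorem then provides a fixed $U$. ∎

## F Auxiliary facts

Facts 1–3 are standard; see Bauschke and Combettes (2017).

**Fact 1.** If $\phi$ is proper, closed and $\mu$-strongly convex, then $\operatorname{prox}_{\gamma\phi}$ is $(1+\gamma\mu)^{-1}$-Lipschitz. If $\phi$ is also differentiable, then $x=\operatorname{prox}_{\gamma\phi}(y)$ if and only if $y=x+\gamma\nabla\phi(x)$.

**Fact 2.** If $\phi$ is proper, closed and $m$-strongly convex, then its conjugate $\phi^*$ is convex and $1/m$-smooth, and $u=\nabla\phi^*(x)$ if and only if $x\in\partial\phi(u)$. If $\phi$ is also $M$-smooth, then $\phi^*$ is $1/M$-strongly convex.

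**Fact 3.** For a nonempty closed convex set with projection $\Pi$, half the squared distance to the set is convex and has gradient $x-\Pi(x)$. If $\nu$ is normal to the set at $p$, then $\Pi(p+\nu)=p$.

**Fact 4** (Nesterov, 2018, Section 2.2). Let $\phi$ be $m$-strongly convex and $M$-smooth, with minimizer $y_\star$. After $t$ gradient evaluations, the fast gradient method produces $y_t$ with

$$\|y_t-y_\star\|^2\le\Big(1+\frac Mm\Big)\Big(1-\sqrt{\frac mM}\Big)^t\|y_0-y_\star\|^2 .$$
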